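# The Joint Mirror Procedure under Gaussian Block Dependence: A Sharp Threshold in the Number of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint mirror (JM) procedure of Deng, He and Zhang selects, among $m$ features, those that are non-null in all of $K$ experiments. For independent features it controls the false discovery rate (FDR) whatever unmasking rule is used. We determine how far this guarantee extends when the noise is Gaussian with correlation $\rho$ inside independent blocks of size at most a fixed $d$. We assume that effects are identically distributed, with bounded dependence inside blocks, and that blocks of size $1$ and of size $d$ each contain a positive fraction of the features.

For rules that ignore the labels of the features, there is a sharp threshold at $K=c^*(\rho,d)\log m$, with an explicit constant. Below it, every such rule asymptotically controls the FDR and the stricter modified FDR. Above it, one such rule has FDR tending to one at any fixed nominal level.

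We also show that the two variants JM.Product and JM.EmptyPoset, with a Gaussian kernel and the default bandwidth, can fail for correlated pairs of one-sided tests when $\log m\ll K\le m^{1/3}$. At a level $q\le1/3$, their worst-case limiting FDR is at least $\min\{1,q(\pi/\arccos\rho-1)\}$.

## 1 Introduction

Suppose that each of $m$ features is tested in $K$ independent experiments, and that a feature is of interest only if all of its $K$ null hypotheses are false. Deng, He and Zhang (2023), hereafter DHZ, proposed the JM procedure for this problem. Building on Barber and Candès (2015) and Lei and Fithian (2018), it hides whether a p-value vector lies near the origin or in one of $K$ mirror regions. It then unmasks features until an estimate of the false discovery proportion (FDP) is small enough. The order of unmasking may be learned from everything revealed so far, and Theorem 1 of DHZ gives FDR control for every way of doing so.

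That theorem requires independent features. In genetic replicability analysis the experiments may be independent, but neighboring variants are correlated within each of them. DHZ simulated this situation with equicorrelated Gaussian blocks and $K\le8$, and observed no loss of control. This raises the question of whether independence can be relaxed to block dependence.

Earlier work does not settle the question. Asymptotic control under weak dependence is known for mirror thresholds with a fixed ranking or a parametric weight model (Dai, Lin, Xing and Liu, 2023; Zhang and Chen, 2022). Yurko et al. (2020) studied learned unmasking under correlation by simulation. Barber, Candès and Samworth (2020) and Zhang (2026) bound the FDR through the odds of a null sign given all other statistics. Inside a correlated block these odds do not approach one, so the bounds do not give the nominal level. On the negative side, Zhang (2026) shows that the mirror threshold can fail badly under latent factors shared across the features, for instance with all-null FDR tending to $1/2$ under Gaussian equicorrelation.

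We identify a different mechanism, which needs only correlated pairs. Unmasking a feature gives information about the hidden position of its partner. A rule that sees only p-values can use this information only if it can tell which features are partners. The $K$ coordinates of the masked vectors make this possible once $K$ is large. Our contributions, all for the block model of Section 2.2, are as follows.

- *Control below a threshold.* If a positive fraction of the features are singletons and $\limsup K/\log m<c^*(\rho,d)$, every label-free rule controls the modified FDR at level $q(1+o(1))$. No bound on the complexity of the rule and no condition on the number of discoveries is needed.
- *A matching counterexample.* If a positive fraction of the features lie in blocks of size $d$ and $\liminf K/\log m>c^*(\rho,d)$, a label-free rule makes polynomially many discoveries, all false, with probability tending to one.
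- *Failure of the kernel rule.* For pairs, one-sided tests, $q\le1/3$ and $\log m\ll K\le m^{1/3}$, JM.Product and JM.EmptyPoset with a Gaussian kernel can exceed the nominal level for every $\rho\in(0,1)$.

Finding partners is a form of database alignment. We borrow likelihood ratio thresholding from Dai, Cullina and Kiyavash (2019); see also Tamir (2022) and, for detection, Elimelech and Huleihel (2023). Thresholding matches most pairs once their mutual information is about $\log m$, which for $\rho=1/2$ means $K\approx6.95\log m$. Our threshold for such pairs is $0.81\log m$, because a vanishing fraction of matched pairs suffices to break FDR control.

Section 2 gives the model and the threshold. Section 3 treats the unmasking rules of DHZ, and Section 4 discusses limitations. All proofs are in the supplement.

## 2 Methodology

### 2.1 Basic setups

Feature $i$ has p-values $\mathbf p_i=(p_{1i},\dots,p_{Ki})$ and state $\boldsymbol\theta_i\in\{0,1\}^K$, where $\theta_{ki}=0$ indicates a true null. Let $\kappa_i$ be the number of zeros in $\boldsymbol\theta_i$. The FDR and the modified FDR of a selected set $\widehat{\mathcal S}$ are

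$$
\mathrm{FDR}=\mathbb E\,\frac{\sum_{i\in\widehat{\mathcal S}}\mathbf 1\{\kappa_i\ge1\}}{|\widehat{\mathcal S}|\vee1}
\ \le\
\mathrm{mFDR}=\mathbb E\,\frac{\sum_{i\in\widehat{\mathcal S}}\kappa_i}{|\widehat{\mathcal S}|\vee1}.
$$

The *rejection side* is $\mathcal R=[0,1/2)^K$. Let $\mathcal A^k$ be its image under $t_k\mapsto1-t_k$, and call $i$ a *control* if $\mathbf p_i\in\mathcal A=\bigcup_k\mathcal A^k$. The masked vector $\tilde{\mathbf p}_i$ has entries $\min(p_{ki},1-p_{ki})$.

The JM procedure starts from the masked set $\mathcal M_{-1}=\{i:\mathbf p_i\in\mathcal R\cup\mathcal A\}$. Let $A_t$ and $R_t$ count the controls and the rejection-side features in $\mathcal M_t$. An *unmasking rule* chooses $\mathcal M_{t+1}\subseteq\mathcal M_t$, with strict inclusion for $t\ge0$. It may use its past choices, all masked vectors, the vectors $\mathbf p_i$ for $i\notin\mathcal M_t$, and $(A_t,R_t)$. To allow random tie-breaking, it may also use an independent uniform seed attached to each feature.

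At level $q\in(0,1)$, the procedure stops at the first $\tau\ge0$ with $1+A_\tau\le qR_\tau$ or $R_\tau=0$. It returns $\widehat{\mathcal S}=\{i\in\mathcal M_\tau:\mathbf p_i\in\mathcal R\}$.

**Definition 1 (Label-free rule).** A rule is *label-free* if permuting the features, together with their seeds, permutes $\widehat{\mathcal S}$ in the same way.

The three variants in DHZ are label-free whenever their initial set $\mathcal M_0$ is chosen without labels.

### 2.2 Block dependence

Fix $\rho\in(0,1)$ and an integer $d\ge2$. Partition the features into deterministic blocks of size at most $d$.

**Noise.** The variables $Z_{ki}$ are jointly Gaussian, each standard normal. For distinct $i,j$ in one block, $Z_{ki}$ and $Z_{kj}$ have correlation $\rho$. All other correlations are zero.

**P-values.** Feature $i$ has a random mark $\omega_i$, which determines $\boldsymbol\theta_i$, and $p_{ki}=g_k(\omega_i,Z_{ki})$ for measurable functions $g_k$. Null p-values are either all one-sided, $\Phi(-Z_{ki})$, or all two-sided, $2\Phi(-|Z_{ki}|)$. The functions $g_k$ are unrestricted under the alternative.

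**Marks.** Marks are independent of the noise and independent across blocks. In a block of size $r$, they are distributed as the first $r$ entries of one exchangeable $d$-vector. The density of that vector with respect to the product of its marginals is at most a constant $\Gamma$.

For example, the marks may be i.i.d. vectors of effect sizes with any distribution, in which case $\Gamma=1$. Limits are taken as $m\to\infty$ with $\rho,d,\Gamma$ fixed. Everything else may depend on $m$.

### 2.3 The threshold

Let $\Sigma_r$ be the $r\times r$ correlation matrix with off-diagonal entries $\rho$. For $r\ge2$ and $0\le s<1/\{(r-1)\rho\}$, put

$$
\psi_r(s)=-\frac s2\log\det\Sigma_r-\frac12\log\{1-s(r-1)\rho\}-\frac{r-1}2\log(1+s\rho),
$$

and define

$$
c_r=\sup_{0<s<1/\{(r-1)\rho\}}\frac{(r-1)s-1}{\psi_r(s)},
\qquad
c^*(\rho,d)=\min_{2\le r\le d}c_r .
$$

The function $\psi_r$ is convex, with $\psi_r(0)=0$ and $\psi_r'(0)>0$, and it diverges at the right endpoint. As $\rho<1$, it follows that $0<c_r<\infty$. For pairs,

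$$
c^*(\rho,2)=\sup_{1<s<1/\rho}\frac{2(s-1)}{-s\log(1-\rho^2)-\log(1-s^2\rho^2)},
$$

which is about $3.15$, $0.81$ and $0.11$ at $\rho=0.3$, $0.5$ and $0.8$.

**Theorem 1 (Control below the threshold).** *In the model of Section 2.2, suppose that at least $\delta m$ blocks are singletons for a fixed $\delta>0$, and that $\limsup K/\log m<c^*(\rho,d)$. Then for every sequence of label-free rules and levels $q$,*

$$\limsup_{m\to\infty}\ \mathrm{mFDR}/q\le1 .$$

In particular, the theorem covers every fixed $K$ and every fixed $\rho<1$. The idea is that a label-free rule cannot distinguish the block mates of a feature from the singletons. After averaging over who the mates might be, the feature's conditional distribution is close to its marginal. We show that this holds for all features simultaneously.

**Theorem 2 (Failure above the threshold).** *In the model of Section 2.2, suppose that at least $\delta m$ blocks have size $d$ for a fixed $\delta>0$, and that $\liminf K/\log m>c^*(\rho,d)$. Let $\boldsymbol\theta_i=(0,1,\dots,1)$ for all $i$, with $p_{ki}=\Phi(-Z_{ki})/2$ for $k\ge2$. For each fixed $q\in(0,1)$, there are label-free rules and $\eta>0$ such that*

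$$\mathbb P(|\widehat{\mathcal S}|\ge m^\eta)\to1 .$$

*Every feature is null, so $\mathrm{FDR}\to1$.*

When both block conditions hold, the worst-case limiting FDR over marks and label-free rules therefore jumps from at most $q$ to $1$ at $c^*(\rho,d)$.

**Remark 1.** The restriction to label-free rules in Theorem 1 is necessary. A rule that is told the blocks can apply Step 2 of the proof of Theorem 2 to true pairs. Its FDR then tends to one for every $K\ge1$.

## 3 Sequential Unmasking Rules under Dependence

### 3.1 The kernel rule

The rule in Theorem 2 is designed to fail. The kernel rule of DHZ turns out to behave similarly. At step $t$ it computes

$$
\hat q_{t,i}=\frac{\sum_{j\in\mathcal M_{-1}\setminus\mathcal M_t}\mathbf 1\{\mathbf p_j\in\mathcal R\}\,v_{ij}}{\sum_{j\in\mathcal M_{-1}\setminus\mathcal M_t}v_{ij}} .
$$

We use the Gaussian kernel and their default bandwidth:

$$
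v_{ij}=\exp\Big\{-\tfrac12(\tilde{\mathbf p}_i-\tilde{\mathbf p}_j)^\top H^{-1}(\tilde{\mathbf p}_i-\tilde{\mathbf p}_j)\Big\},
\qquad
H=\Big\{\frac4{m(K+2)}\Big\}^{2/(K+4)}\widehat{\mathrm{var}}(\tilde{\mathbf p}).
$$

JM.EmptyPoset unmasks the feature with the smallest $\hat q_{t,i}$. JM.Product does the same among the masked features that are maximal in the coordinatewise order. Ties and undefined values are resolved by the seeds. We allow any initial set $\mathcal M_0$ that depends only on masked vectors and seeds and omits $o(m)$ features.

**Example 1.** Take $d=2$, at least $\delta m$ pairs, and one-sided null p-values. Each block is independently a signal block with probability $\pi_1$, and then its members have state $(1,\dots,1)$. Otherwise they have state $(0,1,\dots,1)$. All non-null p-values equal $\Phi(-|Z_{ki}|)$.

**Theorem 3 (Failure of the kernel rule).** *Consider Example 1 with $K/\log m\to\infty$, $K\le m^{1/3}$ and fixed $q$. Put $\chi=(\arccos\rho)/\pi$. The following hold for both JM.EmptyPoset and JM.Product, as specified above.*

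*(a) If $\chi<q(1-\chi)$ and $\pi_1=0$, then $\mathrm{FDR}\to1$.*

*(b) If $\chi\ge q(1-\chi)$ and $q\le1/3$, then for every $\varepsilon>0$ there is a fixed $\pi_1$ with*

$$\liminf_{m\to\infty}\mathrm{FDR}\ge q\,\frac{1-\chi}{\chi}-\varepsilon .$$

Since $\chi<1/2$, the factor $(1-\chi)/\chi$ exceeds one for every $\rho>0$. It equals two at $\rho=1/2$, the correlation used in the simulations of DHZ. At $q=0.2$, part (a) applies whenever $\rho>\sqrt3/2$.

### 3.2 The rule without learning

JM.Max uses the cubes $[0,s]^K$ as rejection regions, so its order does not depend on what has been revealed. It is not affected in the same way.

**Proposition 1.** *In the model of Section 2.2, with any $K$ and continuously distributed p-values, the number of false discoveries of JM.Max is at most $(1+\varepsilon)q|\widehat{\mathcal S}|+O_P(1)$ for each fixed $\varepsilon>0$.*

In the settings of Theorems 2 and 3(a), JM.Max thus makes only $O_P(1)$ discoveries. The failures there come from learning the order.

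## 4 Discussions

In the Gaussian block model, the guarantee of DHZ survives asymptotically for all label-free rules up to $K=c^*(\rho,d)\log m$, and no further. Additional experiments can invalidate the procedure even when they are independent of one another, because they reveal which features are correlated.

Three questions remain open. First, our proof of Theorem 1 needs singletons and bounded blocks, so it does not literally cover the simulation design of DHZ. For bounded blocks, singletons can be created by discarding a small random fraction of the features. Second, for the kernel rule we prove validity below $c^*\log m$ and failure when $K/\log m\to\infty$, but we do not locate its own transition. Third, our results are asymptotic and do not show that any particular analysis is invalid. They do suggest estimating $\hat q_{t,i}$ without the known neighbors of feature $i$, in the spirit of the cross-weighting of Ignatiadis and Huber (2021). We have not proved a guarantee for that modification.

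## Supplement: Proofs of the Theoretical Results

### S.1 Control below the threshold

Let $X_i$ consist of the mark, noise vector and seed of feature $i$, and let $\nu$ be its law. Let $P_r$ be the joint law of $r$ members of one block, and let $L_r=dP_r/d\nu^r$. Then $L_r$ is symmetric, $L_1=1$, and integrating out one argument of $L_r$ gives $L_{r-1}$. Moreover $L_r\le\Gamma\ell_r$, where $\ell_r$ is the likelihood ratio of $N(0,\Sigma_r)^{\otimes K}$ to $N(0,I_r)^{\otimes K}$, evaluated at the noise.

Let $\widehat{\mathcal S}^{(i)}$ be the output of the procedure after $\mathbf p_i$ is replaced by $\tilde{\mathbf p}_i$, and put

$$F_i=\frac{\mathbf 1\{i\in\widehat{\mathcal S}^{(i)}\}}{|\widehat{\mathcal S}^{(i)}|\vee1}.$$

We use three lemmas. The first is a pathwise form of the leave-one-out argument of Barber, Candès and Samworth (2020), which DHZ also use.

**Lemma 1.** *For every rule and every data set, $F_i\le q$ for all $i$, and $\sum_iF_i\mathbf 1\{\mathbf p_i\in\mathcal A\}\le q$.*

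**Lemma 2.** *Let $r\ge2$. Each of the following bounds holds for some $\eta>0$ and all large $m$.*

*(a) If $\limsup K/\log m<c_r$, then $P_r(\ell_r>m^{r-1-\eta})\le m^{-1-\eta}$.*

*(b) If $K/\log m\to c\in(c_r,\infty)$, then $P_r(\ell_r>m^{r-1+\eta})\ge m^{-1+\eta}$.*

**Lemma 3.** *Suppose $\limsup K/\log m<c^*(\rho,d)$. Fix $2\le r\le d$ and $\varepsilon\in(0,1)$, and let $n=m^{1-o(1)}$. Given points $\xi_1,\dots,\xi_n$, define*

$$U_n(x)=\binom n{r-1}^{-1}\sum_{|J|=r-1}L_r(x,\xi_J).$$

*There is $\eta>0$ such that the following hold for all large $m$.*

*(a) If $(X,\xi_1,\dots,\xi_n)\sim P_r\otimes\nu^{n-r+1}$, then $\mathbb P\{U_n(X)>1+\varepsilon\}\le m^{-1-\eta}$.*

*(b) If $(X,\xi_1,\dots,\xi_n)\sim\nu^{n+1}$, then $\mathbb P\{U_n(X)<1-\varepsilon\}\le m^{-1-\eta}$.*

**Proof of Theorem 1.** If $\mathbf p_i\in\mathcal R$, then $\widehat{\mathcal S}^{(i)}=\widehat{\mathcal S}$. Hence

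$$
\mathrm{mFDR}=\sum_{i,k}\mathbb E\big[F_i\mathbf 1\{\theta_{ki}=0,\ \mathbf p_i\in\mathcal R\}\big].\tag{1}
$$

Let $T_k$ be the following $\nu$-preserving involution, which changes only the $k$th noise coordinate. For one-sided tests it negates that coordinate. For two-sided tests it keeps the sign and changes the magnitude so that $2\Phi(-|z|)$ becomes $1-2\Phi(-|z|)$. On $\{\theta_{ki}=0\}$, applying $T_k$ to $X_i$ preserves $F_i$ and exchanges the events $\mathbf p_i\in\mathcal R$ and $\mathbf p_i\in\mathcal A^k$.

Suppose $i$ lies in a block of size $r\ge2$. Its *pool* consists of its $r-1$ block mates and all singletons. Let $U$ be the function of Lemma 3 computed from the pool. Let $\mathbb E_0$ denote expectation when $X_i$ and the pool are i.i.d. from $\nu$ and the other blocks are unchanged. For any nonnegative function $G$ of the data that is symmetric in the pool, symmetrizing the density $L_r$ gives

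$$\mathbb E\,G=\mathbb E_0[U(X_i)G].\tag{2}$$

If $i$ is a singleton, (2) holds with $U\equiv1$ and $\mathbb E_0=\mathbb E$. Since the rule is label-free, $F_i$ is symmetric in the pool.

Fix $\varepsilon>0$ and let $B_{ik}=\{U(X_i)>(1+\varepsilon)U(T_kX_i)\}$. Lemma 3(a) bounds $U(X_i)$ from above. Dropping the terms that involve block mates shows that $U(T_kX_i)$ is at least $1-o(1)$ times the corresponding average over singletons. Lemma 3(b) applies to this average, because $T_kX_i\sim\nu$ is independent of the singletons. Using both parts with a sufficiently small tolerance gives $\mathbb P(B_{ik})\le2m^{-1-\eta}$, uniformly in $i$ and $k$.

By (2), the substitution $X_i\mapsto T_kX_i$, and (2) again,

$$
\begin{aligned}
\mathbb E[F_i;\ \theta_{ki}=0,\ \mathbf p_i\in\mathcal R,\ B_{ik}^c]
&\le(1+\varepsilon)\,\mathbb E_0[U(T_kX_i)F_i;\ \theta_{ki}=0,\ \mathbf p_i\in\mathcal R]\\
&=(1+\varepsilon)\,\mathbb E[F_i;\ \theta_{ki}=0,\ \mathbf p_i\in\mathcal A^k].
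\end{aligned}
$$

Sum over $i$ and $k$. The sets $\mathcal A^k$ are disjoint, so (1) and Lemma 1 give

$$\mathrm{mFDR}\le q\,(1+\varepsilon+2Km^{-\eta}).$$

Since $K=O(\log m)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

We now prove the lemmas.

**Proof of Lemma 1.** A nonempty output has size at least $1/q$, so $F_i\le q$.

Let $I$ be the set of controls with $F_i>0$, and suppose it is nonempty. For $i,j\in I$, compare the runs that produce $\widehat{\mathcal S}^{(i)}$ and $\widehat{\mathcal S}^{(j)}$. They start from the same masked set. As long as their masked sets agree and contain both $i$ and $j$, they see the same masked vectors, revealed vectors and counts, so they take the same action. That action cannot unmask $i$, which the first run selects, or $j$, which the second run selects.

By induction, all runs indexed by $I$ end with the same $\mathcal M_\tau\supseteq I$ and the same $(A_\tau,R_\tau)$. In the run for $i$, the other members of $I$ are controls. Thus $|I|\le1+A_\tau\le qR_\tau$, and the sum equals $|I|/R_\tau\le q$. ∎

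**Proof of Lemma 2.** A Gaussian integral gives

$$
\mathbb E_{P_r}\ell_r^s=\big[(\det\Sigma_r)^{-s/2}\det\{I_r+s(I_r-\Sigma_r)\}^{-1/2}\big]^K=e^{K\psi_r(s)}.
$$

(a) Choose $c$ strictly between $\limsup K/\log m$ and $c_r$, and then $s$ with $(r-1)s-c\psi_r(s)>1$. Markov's inequality bounds the probability by $m^{c\psi_r(s)-s(r-1-\eta)}$, which suffices for small $\eta$.

(b) Let $I(x)=\sup_{s\ge0}\{sx-\psi_r(s)\}$. The range of $s$ is bounded, so $I$ is finite and continuous. Since $\log\ell_r$ is a sum of $K$ i.i.d. terms, Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3) gives

$$K^{-1}\log P_r(\log\ell_r>Kx)\to-I(x).$$

For $s>0$ we have $(r-1)s-c\psi_r(s)\le1-(c-c_r)\psi_r(s)<1$. The left side vanishes at $s=0$ and tends to $-\infty$ at the right endpoint. Its supremum is therefore attained, and $cI((r-1)/c)<1$. By continuity, some $x>(r-1)/c$ also has $cI(x)<1$, which proves the claim. ∎

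**Proof of Lemma 3.** Call a sequence of nonnegative variables $V$ *negligible* if $\mathbb P(V>m^{-\eta})\le m^{-1-\eta}$ for some $\eta>0$ and all large $m$. This property is preserved by sums with a bounded number of terms and by multiplication by $m^{o(1)}$. Put $h=\lceil\log^2m\rceil$.

For $a\ge1$ and $b\ge0$ with $a+b\le d$, let $Y\sim P_a$ be independent of $(\xi_1,\dots,\xi_n)\sim\nu^n$. For ordered $b$-tuples $\beta$ of distinct indices, put

$$
w_\beta=n^{1-a-b}L_{a+b}(Y,\xi_\beta),\qquad W_{a,b}=\sum_\beta w_\beta,\qquad\lambda_a=n^{1-a}L_a(Y).
$$

Then $\mathbb E(w_\beta\mid Y)=n^{-b}\lambda_a$. Also $\lambda_1=1$, and Lemma 2(a) shows that $\lambda_a$ is negligible for $a\ge2$. We claim that, for every $\varepsilon>0$,

$$\{W_{a,b}-(1+\varepsilon)\lambda_a\}_+\ \text{ is negligible.}\tag{3}$$

For $a\ge2$, this implies that $W_{a,b}$ itself is negligible.

We use induction on $b$, the case $b=0$ being trivial. The argument combines control of partial sums, as in Kim and Vu (2000), with counting disjoint tuples, as in Erdős and Tetali (1990).

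*Step 1: no index carries much weight.* Let $D_l=\sum_{\beta\ni l}w_\beta$ and $D=\max_lD_l$. For a tuple $\alpha\ni l$, let $\mathbb P_\alpha$ be the law under which $(Y,\xi_\alpha)\sim P_{a+b}$ and the other points are independent draws from $\nu$.

Group the tuples $\beta\ni l$ according to which indices of $\alpha$ they contain and in which positions. There are boundedly many groups. Under $\mathbb P_\alpha$, the sum over a group that uses $j$ indices of $\alpha$ is stochastically dominated by $W_{a+j,b-j}$. Here $j\ge1$, since every such tuple contains $l$. By induction, $D_l$ is negligible under $\mathbb P_\alpha$, say with exponent $\eta$. By symmetry, its law does not depend on the choice of $l$ and $\alpha\ni l$.

A change of measure gives, for $z>0$,

$$
\mathbb E[w_\alpha;\ D_l>z,\ \lambda_a\le1]
=n^{-b}\,\mathbb E_\alpha[\lambda_a;\ D_l>z,\ \lambda_a\le1]
\le n^{-b}\,\mathbb P_\alpha(D_l>z).
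$$

There are at most $bn^b$ pairs $(l,\alpha)$ with $l\in\alpha$. Taking $z=m^{-\eta/2}$, we obtain

$$
\mathbb P(D>z,\ \lambda_a\le1)\le z^{-1}\sum_l\mathbb E[D_l;\ D_l>z,\ \lambda_a\le1]\le b\,m^{-1-\eta/2}.
$$

Since $\lambda_a$ either equals one or is negligible, $D$ is negligible.

*Step 2: disjoint tuples.* Let $Q$ be the sum of $w_{\beta_1}\cdots w_{\beta_h}$ over sequences of pairwise disjoint tuples. Conditional independence gives $\mathbb E(Q\mid Y)\le\lambda_a^h$. The tuples that meet a given set of at most $hb$ indices have total weight at most $hbD$, so $Q\ge(W_{a,b}-hbD)_+^h$. Markov's inequality now gives

$$\mathbb P\{W_{a,b}>(1+\varepsilon)\lambda_a+hbD\}\le(1+\varepsilon)^{-h}.$$

This is smaller than any fixed power of $1/m$, and $hbD$ is negligible. This proves (3).

*Part (a).* Put $b=r-1$ and define the variables $W$ with $n-b$ in place of $n$. Write $U_n(X)$ as an average over ordered tuples, of which there are at least $(n-b)^b$. Group the tuples by the block mates they contain and their positions. Then $U_n(X)$ is at most a copy of $W_{1,b}$ plus boundedly many copies of $W_{1+j,b-j}$ with $j\ge1$. The latter are negligible, so (3) with $\varepsilon/2$ proves (a).

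*Part (b).* Let $N=\lfloor n/h\rfloor=m^{1-o(1)}$ and $f(x)=\mathbb E[U_N(x);\ U_N(x)>2]$. By symmetrization as in (2), $\int f\,d\nu$ is the probability that $U_N(X)>2$ in the setting of part (a). Hence $f(X)\le\varepsilon/2$ except with probability $(2/\varepsilon)m^{-1-\eta}$.

Fix $x$ with $f(x)\le\varepsilon/2$. Since $\mathbb EU_N(x)=1$, we have $\mathbb E\min\{U_N(x),2\}\ge1-\varepsilon/2$. Also, $U_n(x)$ is the average of $U_N(x)$ over all $N$-subsets of the points. It therefore dominates the U-statistic of order $N$ with kernel $\min\{U_N(x),2\}$.

A U-statistic of order $N$ in $n$ i.i.d. points, with kernel in $[0,2]$, falls $z$ below its mean with probability at most $\exp(-\lfloor n/N\rfloor z^2/2)$ (Hoeffding, 1963, Section 5). Thus $\mathbb P\{U_n(x)<1-\varepsilon\}\le e^{-h\varepsilon^2/8}$. Decreasing $\eta$ proves (b). ∎

### S.2 Failure above the threshold

**Proof of Theorem 2.** Almost surely every feature is initially masked, and the masked vectors determine $Z_{ki}$ for all $k\ge2$.

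*Step 1: finding block mates.* Let $r$ be the smallest index with $c_r=c^*(\rho,d)$. Choose $c>c_r$ such that $c<\liminf K/\log m$ and $c<c_a$ for $2\le a<r$. In this proof, all likelihood ratios $\ell_a$ are computed from experiments $2,\dots,\lfloor c\log m\rfloor+1$ only.

Take $\eta_0$ from Lemma 2(b). Call an $r$-set of features *linked* if its value of $\ell_r$ exceeds $z=m^{r-1+\eta_0}$, and put $\beta=P_r(\ell_r>z)$. Then $m\beta\ge m^{\eta_0}$. By independence of the blocks, with probability tending to one at least $\delta m\beta/2$ blocks contain a linked set.

Call a linked set *spurious* if it meets more than one block. Let $\Omega$ be the event that every subset of a block with size $2\le a<r$ has $\ell_a\le m^{a-1}$. Lemma 2(a) and a union bound give $\mathbb P(\Omega)\to1$.

There are $O(m^b)$ sets of size $r$ that meet exactly $b\ge2$ blocks. Relative to independent noise, the density of such a set is the product of the likelihood ratios of its $b$ parts. On $\Omega$ this product is at most $m^{r-b}$. Under independent noise, the event $\ell_r>z$ has probability at most $\beta/z$. Therefore

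$$
\mathbb E[\text{number of spurious sets};\ \Omega]=O(m^r\beta/z)=O(m^{1-\eta_0}\beta)=o(m\beta).
$$

Join two features if they belong to a common linked set. Choose a maximal matching of this graph greedily in seed order, and let $N$ be its size. A maximal matching has at least half the size of any matching, so $N\ge\delta m\beta/4$ with probability tending to one. All but $o_P(N)$ matched pairs are block mates. The matching is label-free and independent of experiment 1.

*Step 2: using one member to predict the other.* Let $(P,P')$ be the null p-values of two block mates in experiment 1. For $u<1/2$, put

$$\alpha_+=\mathbb P(P\le u,\ P'\le u),\qquad\alpha_-=\mathbb P(P\le u,\ P'\ge1-u).$$

Let $y$ be the critical value at level $u$, so that $u=e^{-y^2/2+o(y^2)}$ as $u\to0$. Integrating the bivariate normal density over $[y,y+1]^2$ gives $\alpha_+\ge u^{2/(1+\rho)+o(1)}$.

On the other hand, $\alpha_-=O(u^2)$. For one-sided tests, given a positive first noise variable, the second has positive mean and variance below one. It is then below $-y$ with probability at most $u$. For two-sided tests, $P'\ge1-u$ confines the second variable to an interval of length $O(u)$, and its conditional density is bounded. We may therefore fix $u$ with $\alpha_-<q\alpha_+$.

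Order each matched pair by its seeds. Let $\mathcal M_0$ consist of the second members of those pairs whose two masked p-values in experiment 1 are at most $u$. All first members are now revealed. Let $\mathcal M_1$ keep the members of $\mathcal M_0$ whose partners lie on the rejection side. If necessary, continue unmasking in seed order.

Condition on the matching. Pairs inside different blocks are independent, and each block contains at most $d/2$ pairs. Chebyshev's inequality gives

$$R_1=\alpha_+N+o_P(N),\qquad A_1=\alpha_-N+o_P(N).$$

Thus $1+A_1\le qR_1$ with probability tending to one. The procedure then stops at $\mathcal M_0$ or $\mathcal M_1$, and in either case $|\widehat{\mathcal S}|\ge R_1$. Any $\eta\in(0,\eta_0)$ has the required property. ∎

### S.3 The kernel rule and JM.Max

**Proof of Theorem 3.** In Example 1, $\tilde p_{ki}=\Phi(-|Z_{ki}|)$ in every state. Each masked vector has i.i.d. uniform entries on $(0,1/2)$, with variance $1/48$. Let $\gamma$ be the correlation between corresponding entries of two partners. The function $\Phi(-|\cdot|)$ is even and nonconstant, so its Hermite expansion writes $\gamma$ as a convex combination of $\rho^2,\rho^4,\dots$. In particular $\gamma>0$.

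*Step 1: the kernel weights.* By Hoeffding's inequality over blocks, the entries of $\widehat{\mathrm{var}}(\tilde{\mathbf p})-I_K/48$ are uniformly $O_P(\sqrt{\log m/m})$. Since $K\le m^{1/3}$, its operator norm is $o_P(1)$. The scalar factor in $H$ tends to one because $K/\log m\to\infty$.

Hoeffding's inequality over experiments, with a union bound over $i\ne j$, shows that each $\|\tilde{\mathbf p}_i-\tilde{\mathbf p}_j\|^2$ is within $o(K)$ of its mean. Hence, with probability tending to one and uniformly in $i\ne j$,

$$
v_{ij}=\begin{cases}e^{-(1-\gamma)K+o(K)}&\text{if $i$ and $j$ are partners,}\\ e^{-K+o(K)}&\text{otherwise.}\end{cases}\tag{4}
$$

Any two masked vectors, whether partners or not, are comparable in the coordinatewise order with probability $2^{1-K}$. With probability tending to one no two are comparable, and JM.Product coincides with JM.EmptyPoset.

*Step 2: the unmasking order.* Continue the order beyond the stopping time, and regard the features outside $\mathcal M_0$ as revealed first, in seed order. A block is *opened* when its first member, the *leader*, is revealed.

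Condition on the masked vectors, the seeds and, for each pair, whether its two noise signs in experiment 1 agree. Each block still has an independent type and an independent fair overall sign in experiment 1. The rule does not use $(A_t,R_t)$, so the next leader is determined by the conditioning and the blocks already opened. In opening order, the block types and leader signs are therefore i.i.d. A leader is a control with probability $w=(1-\pi_1)/2$.

Let $t_0\ge0$ be the first step at which both a control and a rejection-side feature have been revealed. Only $o_P(m)$ blocks have been opened by then. For $t\ge t_0$, (4) and $m=e^{o(K)}$ give

$$
\frac1K\log\frac{\hat q_{t,i}}{1-\hat q_{t,i}}=o(1)+\begin{cases}-\gamma&\text{if the partner of $i$ is a revealed control,}\\ 0&\text{if $i$ has no revealed partner,}\\ \gamma&\text{if its partner is revealed on the rejection side.}\end{cases}
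$$

The rule thus reveals the partner of a control before opening another block, and it leaves the partners of rejection-side leaders until the end. Let $T\ge t_0$ be the first step at which only features of the last kind remain.

Let $N$ be the number of pairs, and let $V_t$ count the null rejection-side features in $\mathcal M_t$. Two standard normal variables with correlation $\rho$ have opposite signs with probability $\chi$. The law of large numbers, applied separately to agreeing and disagreeing pairs, gives

$$
\frac{A_T}N\to w\chi,\qquad\frac{V_T}N\to w(1-\chi),\qquad\frac{R_T}N\to w(1-\chi)+1-2w\tag{5}
$$

in probability.

*Part (a).* Here $w=1/2$, and (5) gives $1+A_T\le qR_T$ with probability tending to one. The procedure then stops by step $T$ with a nonempty output. All of its discoveries are false.

*Part (b).* Put $w_0=q/\{\chi+q(1+\chi)\}$. The condition $\chi\ge q(1-\chi)$ gives $w_0\le1/2$. The conditions $q\le1/3$ and $\chi<1/2$ give $w_0>q$. Choose $\pi_1$ so that $q<w<w_0$. By (5),

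$$qR_T-A_T=\Delta N+o_P(m),\qquad\Delta=q(1-w/w_0)>0 .$$

With probability tending to one, $\tau\le T$ and $A_\tau-qR_\tau<0$.

Let $n_0$ be the number of blocks unopened at $\tau$. Apart from $o_P(m)$ features, $\mathcal M_\tau\setminus\mathcal M_T$ comes from these blocks. Consider their contributions to $(A_\tau-qR_\tau)-(A_T-qR_T)$, ignoring the $o_P(m)$ blocks opened by $t_0$. A block whose leader is a control contributes at least $1-q$. Any other block contributes $-q$.

These are the last $n_0$ blocks in opening order. By Kolmogorov's maximal inequality they have $wn_0+o_P(m)$ control leaders, even though $n_0$ is random. It follows that

$$(w-q)n_0\le\Delta N+o_P(m).$$

The FDP is at least $V_T/\{R_T+2n_0+o_P(m)\}$, so

$$
\liminf\mathrm{FDR}\ge\frac{w(1-\chi)}{w(1-\chi)+1-2w+2\Delta/(w-q)} .
$$

As $w\uparrow w_0$, we have $\Delta\to0$ and the denominator tends to $w_0\chi/q$. The bound therefore tends to $q(1-\chi)/\chi$. ∎

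**Proof of Proposition 1.** For $s\le1/2$, let $V(s)$ count the null features in $[0,s]^K$. Let $A'(s)$ count the null features that lie in the reflection of this cube along their first null coordinate. Both processes are nondecreasing. They have the same continuous mean $v(s)$, and their variances are at most $d\,v(s)$.

Fix $\zeta\in(0,1)$ and $C>0$. Apply Chebyshev's inequality at points where $v(s)=C(1+\zeta)^j$, $j\ge0$, and at $s=1/2$. The failure probabilities sum to $O(1/C)$, with a constant depending only on $\zeta$ and $d$. Outside this event, monotonicity gives

$$V(s)\le(1+\zeta)C+\frac{(1+\zeta)^2}{1-\zeta}A'(s)\qquad\text{for all }s .$$

If the output is nonempty, then $A'(s)\le A_\tau\le q|\widehat{\mathcal S}|$ at the final cube. Choosing $\zeta$ small completes the proof. ∎
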